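\documentclass[11pt,reqno,tbtags,a4paper]{amsart}
\usepackage{amssymb}

\title[Eulerian numbers and the uniform distribution]
{Better-than-average i.i.d.\ variables and Eulerian numbers, or:
Do the variables have to be uniform?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\numberwithin{equation}{section}
\renewcommand\le{\leqslant}
\renewcommand\ge{\geqslant}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand\E{\operatorname{\mathbb E}}
\renewcommand\P{\operatorname{\mathbb P}}
\renewcommand\Re{\operatorname{Re}}
\newcommand\bbR{\mathbb R}
\newcommand\bbC{\mathbb C}
\newcommand\bbZ{\mathbb Z}
\newcommand\cE{\mathcal E}
\newcommand\ii{\mathrm i}
\newcommand\dd{\,\mathrm d}
\newcommand\bX{\overline X}
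\newcommand\gf{\varphi}
\newcommand\gl{\lambda}
\newcommand\hl{\hat\lambda}
\newcommand\gL{\Lambda}
\newcommand\eps{\varepsilon}
\newcommand\indic[1]{\boldsymbol1_{\{#1\}}}
\newcommand{\euler}[2]{\genfrac{<}{>}{0pt}{}{#1}{#2}}
\newcommand\step[1]{\smallskip\noindent\emph{#1}}

\begin{document}

\begin{abstract}
Take $n$ i.i.d.\ real random variables and count those that lie above their
mean. Janson and Smith showed that for uniform variables this count has an
Eulerian distribution. We prove the converse, with no assumption on the common
distribution: if the count is Eulerian for infinitely many $n$, then the
variables are uniform on an interval. No finite set of values of $n$ suffices.
We also extend the direct theorem: if the variables lie in $[0,1+c]$ and have
uniform fractional parts, then the count is within $(3c)^n$ of Eulerian in
total variation. Among distributions with a bounded density, we find all for
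which this distance decays exponentially.
\end{abstract}

\maketitle

\section{Introduction}\label{Sintro}

Let $X,X_1,X_2,\dots$ be i.i.d.\ real random variables. For $n\ge2$, write
$S_n:=X_1+\dots+X_n$ and $\bX_n:=S_n/n$, and put
\begin{align}\label{wn}
W_n:=\#\{i\le n: X_i>\bX_n\}.
\end{align}
Janson and Smith \cite[Theorem 1.1]{JS} proved that if $X$ is uniform on an
interval, then $W_n$ has the distribution
\begin{align}\label{eul}
\cE_n(k):=\frac1{(n-1)!}\euler{n-1}{k-1},\qquad k\ge0,
\end{align}
where $\euler mk$ are the Eulerian numbers (see Section~\ref{Sprel}).
We say that $W_n$ is \emph{Eulerian} when it has this distribution.
For which other $X$ does this happen, exactly or very nearly?

The question has an interpretation for approval voting, which we give in
Section~\ref{Svoting}.

Our main result turns the theorem of Janson and Smith into a characterization.
Nothing is assumed about moments, densities or symmetry. All the theorems
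below are proved in Section~\ref{Spf}.

\begin{theorem}\label{T1}
Let $X$ have any distribution on $\bbR$, and let $W_n$ be given by \eqref{wn}.
The following are equivalent.
\begin{enumerate}
\item[(i)] $X$ is uniform on some interval $[a,b]$ with $a<b$.
\item[(ii)] $W_n$ is Eulerian for every $n\ge2$.
\item[(iii)] $W_n$ is Eulerian for infinitely many $n$.
\end{enumerate}
\end{theorem}

The implication (i)$\Rightarrow$(ii) is the result of \cite{JS}; the new part
is (iii)$\Rightarrow$(i). Infinitely many values of $n$ really are needed:

\begin{theorem}\label{T2}
For every $N\ge2$ there is a non-constant polynomial probability density on
$[0,1]$ such that, if $X$ has this density, then $W_n$ is Eulerian for all
$2\le n\le N$.
\end{theorem}

What makes Theorem~\ref{T1} delicate is that many non-uniform distributions
come exponentially close to satisfying (ii). Let
\begin{align}
d_n:=\frac12\sum_{k}\bigl|\P(W_n=k)-\cE_n(k)\bigr|
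\end{align}
be the total variation distance to \eqref{eul}. Say that $X$ is
\emph{uniform modulo $1$} if its fractional part $X-\lfloor X\rfloor$ is
uniform on $[0,1]$.

\begin{theorem}\label{T3}
Let $c\ge0$, and suppose that $0\le X\le1+c$ a.s.\ and that $X$ is uniform
modulo $1$. Then
\begin{align}\label{t3}
d_n\le(3c)^n,\qquad n\ge2.
\end{align}
\end{theorem}

The case $c=0$ is the theorem of Janson and Smith, which our proof does not
use. For $c>0$, Theorem~\ref{T3} applies for instance to $X=U+Y$, where $U$ is
uniform on $[0,1]$ and $Y$ is an arbitrary independent variable in $[0,c]$.
The next theorem shows that uniformity modulo $1$ is the right condition, at
least for bounded densities.

\begin{theorem}\label{T4}
Suppose that $X$ has a bounded density. The following are equivalent.
\begin{enumerate}
\item[(i)] $d_n=O(e^{-\gamma n})$ for some $\gamma>0$.
\item[(ii)] $X$ is bounded, and there is $r>0$ such that $rX$ is uniform
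modulo $1$ and $r\|X-\E X\|_\infty<1$.
\end{enumerate}
\end{theorem}

\begin{remark}
We do not know whether (i) implies (ii) in Theorem~\ref{T4} without the
assumption of a bounded density. We have not optimized the constant $3$ in
\eqref{t3}.
\end{remark}

\begin{remark}
Finding the distribution of $W_n$ is known in statistics as Youden's demon
problem, and goes back to Kendall \cite{Kendall}. The normal case was studied by
David \cite{David62,David63} and solved in closed form by Kuchelmeister
\cite{Kuch}; see \cite{FNP,KP,CKNTW} for its relation to Radon partitions and
for log-concavity. As recorded in \cite[Appendix B.1]{Kuch}, Dmitrienko and
Govindarajulu \cite{DG97,DG98} computed the probabilities for uniform and for
exponential variables. These results start from a given distribution of $X$, and
we know of no earlier work on the inverse problem.

The distribution \eqref{eul} also describes the Radon partition of $n$ points
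of a random walk in $\bbR^{n-2}$, see Kabluchko and Panzo \cite{KP} and
Barysheva \cite{Bar}. In contrast to Theorem~\ref{T1}, it appears there for all
exchangeable increments that put the points in general position.
\end{remark}

\section{Preliminaries}\label{Sprel}

The Eulerian number $\euler mk$ counts the permutations of $m$ letters with $k$
descents. In particular,
\begin{align}\label{basic}
\cE_n(k)=\cE_n(n-k),\qquad \cE_n(0)=0,\qquad \cE_n(1)=1/(n-1)!.
\end{align}
Throughout, $U,U_1,U_2$ are independent and uniform on $[0,1]$, and
\begin{align}
z=e^\theta,\qquad w=z-1,\qquad \gL=\gL(\theta)=w/\theta=\E e^{\theta U}.
\end{align}
We let $C,C',c_1,c_2,\dots$ denote positive constants that do not depend on $n$.
The polynomial $A_n(z):=\sum_k\cE_n(k)z^k$ has the classical expansion
\begin{align}\label{lerch}
A_n(z)=\sum_{j\in\bbZ}\Bigl(\frac{w}{\theta+2\pi\ii j}\Bigr)^n,
\qquad n\ge2,\ \theta\in\bbC,
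\end{align}
see e.g.\ \cite[Theorem 5.1]{SJ}. Consequently,
\begin{align}\label{AL}
|A_n(z)-\gL^n|\le|w|^n,\qquad |\theta|\le1.
\end{align}

It is convenient to count instead $N_n:=\#\{i\le n:X_i<\bX_n\}$. If $X$ has no
atoms, then $N_n=n-W_n$ a.s. By \eqref{basic}, $d_n$ is then also the distance
between the distribution of $N_n$ and $\cE_n$, and it is unchanged when $X$ is
translated, rescaled or reflected.

In the rest of this section, $X$ has a bounded density $f$ and
$\E e^{\eps|X|}<\infty$ for some $\eps>0$. Let $F$ be the distribution function,
and let $a$ and $b$ be the infimum and supremum of the support. For $m\in\bbR$,
define
\begin{align}
\rho_m(y)&:=z^{\indic{y<0}}f(m+y),\\
\gf_\pm(m,\gl)&:=\E\bigl[e^{\gl(X-m)};\ \pm(X-m)>0\bigr],\label{phi}\\
\Phi(m,\gl,\theta)&:=\int e^{\gl y}\rho_m(y)\dd y=z\gf_-+\gf_+.
\end{align}
The substitution $x_i=m+y_i$ with $y_1+\dots+y_n=0$ has Jacobian $n$, and gives
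\begin{align}\label{dens}
\E\bigl[z^{N_n};\ \bX_n\in J\bigr]=n\int_J\rho_m^{*n}(0)\dd m
\end{align}
for every interval $J$.

We write partial derivatives as subscripts. Since
$\Phi-wF(m)=\E e^{\gl(X-m)}+w\E[e^{-\gl(m-X)_+}-1]$, the functions $\Phi-wF(m)$
and $\Phi_\gl$ are $C^1$ in all variables, and
\begin{align}\label{dm}
(\Phi-wF)_m=-\gl\Phi,\qquad \Phi_{\gl m}=-\Phi-\gl\Phi_\gl.
\end{align}

We estimate \eqref{dens} by the usual exponential tilting (the saddlepoint
method, see \cite{Daniels}). For real $\theta$, the function $\Phi$ is strictly
convex in real $\gl$. Let $\hl=\hl(m,\theta)$ be the solution of $\Phi_\gl=0$. It
exists for $(m,\theta)$ near $(\E X,0)$; if $X$ is bounded, it exists for all
$m\in(a,b)$ and $\theta\in\bbR$. By the implicit function theorem, $\hl$ is
$C^1$, and it is analytic in $\theta$ for fixed $m$. Put
\begin{align}\label{G}
G(m,\theta):=\Phi(m,\hl,\theta),\qquad
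s(m,\theta)^2:=\Phi_{\gl\gl}(m,\hl,\theta)/G(m,\theta).
\end{align}
Then $G-wF(m)$ is $C^1$, and \eqref{dm} yields
\begin{align}\label{dG}
(G-wF)_m=-\hl G,\qquad \hl_m=s^{-2},\qquad G_\theta=z\gf_-(m,\hl).
\end{align}
Moreover, $p_1(y):=e^{\hl y}\rho_m(y)/G$ is a probability density with mean $0$
and variance $s^2$, and with $p_j:=p_1^{*j}$,
\begin{align}\label{tilt}
\rho_m^{*j}(y)=G^je^{-\hl y}p_j(y).
\end{align}
The local limit theorem \cite[Theorem XV.5.2]{Feller} says that
\begin{align}\label{llt}
\sup_y\Bigl|\sqrt{2\pi j}\,s\,p_j(y)-e^{-y^2/(2js^2)}\Bigr|\to0,
\qquad j\to\infty.
\end{align}
This holds uniformly for $(m,\theta)$ near $(\E X,0)$ and, if $X$ is bounded, on
compact subsets of $(a,b)\times\bbR$. Indeed, the densities $p_1$ then lie in a
compact subset of $L^1$, are bounded in $L^2$, and have bounded third absolute
moments and variances bounded away from $0$. This makes each estimate in the
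Fourier proof of \eqref{llt} uniform.

\section{Proofs}\label{Spf}

We first derive an exact formula for variables that are uniform modulo $1$,
which gives the upper bounds on $d_n$. We then show that an exponentially small
$d_n$ forces uniformity modulo $1$. Theorem~\ref{T1} follows because the error
terms in the exact formula cannot cancel.

\subsection{An exact formula}
Consider the condition
\begin{align}\label{U}
\text{$X$ is uniform modulo $1$, and $b-a<2$.}
\end{align}
Then $X$ has a density with $\sum_{k\in\bbZ}f(x+k)=1$. Put $\alpha:=b-1$ and
$\beta:=a+1$, so that $a\le\alpha<\beta\le b$. We have $0\le f\le1$, and a.e.
\begin{align}\label{flat}
1-f(m)=\begin{cases}
f(m+1),& a<m<\alpha,\\
0,&\alpha<m<\beta,\\
f(m-1),&\beta<m<b.
\end{cases}
\end{align}
If $m\in[\alpha,\beta]$, then $X-m+\indic{X<m}$ is a.s.\ the fractional part of
$X-m$, and is thus uniform on $[0,1]$. Hence
\begin{align}\label{diag}
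\Phi(m,\theta,\theta)=\gL(\theta),\qquad m\in[\alpha,\beta],\ \theta\in\bbC.
\end{align}
For $i,j\ge1$ and $n\ge2$, define the following polynomials in $z$:
\begin{align}
I^\pm_{j,i}(m)&:=\pm\int_{\pm y>0}\frac{y^{i-1}}{(i-1)!}\,\rho_m^{*j}(y)\dd y,
\label{I}\\
R_n^-(z)&:=n\int_a^\alpha\bigl(1-f(m)\bigr)\sum_{i=1}^{n-1}w^iI^-_{n-i,i}(m)\dd m,\\
R_n^+(z)&:=n\int_\beta^b\bigl(1-f(m)\bigr)\sum_{i=1}^{n-1}w^iI^+_{n-i,i}(m)\dd m.
\label{R+}
\end{align}
Note that $\rho_m^{*j}$ is the density of $S_j-jm$, weighted by a factor $z$ for
each of $X_1,\dots,X_j$ that is less than $m$.

\begin{lemma}\label{Lexact}
Assume \eqref{U}. There are numbers $C_n$ and $B$, with $|C_n|\le B^n$, such
that for all $n\ge2$,
\begin{align}\label{exact}
\E z^{N_n}=A_n(z)+C_nw^n-R_n^-(z)-R_n^+(z).
\end{align}
\end{lemma}

\begin{proof}
By \eqref{dm}, $\Phi_m=wf(m)-\gl\Phi$ for a.e.\ $m$. Differentiating each term
of the last sum below, we find that for $\gl\ne0$,
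\begin{align}\label{tele}
\Phi^n=f\frac{w^n}{\gl^n}-(1-f)\sum_{i=1}^{n-1}\frac{w^i\Phi^{n-i}}{\gl^i}
-\frac{\partial}{\partial m}\sum_{j=1}^n\frac{w^{n-j}\Phi^j}{j\gl^{n-j+1}}.
\end{align}
On the lines $\Re\gl=\pm1$, both $\Phi$ and $1/\gl$ are bounded and square
integrable, uniformly in $m\in[a,b]$. By Fourier inversion and Parseval's
formula, the operation $\frac1{2\pi\ii}\int_{\Re\gl=\pm1}\dd\gl$ maps $\Phi^n$ to
$\rho_m^{*n}(0)$, maps $\gl^{-n}$ to $0$, and maps $\Phi^j\gl^{-i}$ to
$I^\pm_{j,i}(m)$.

Fix $m_0\in(\alpha,\beta)$. We integrate \eqref{tele} over $m\in[a,m_0]$,
$\Re\gl=-1$, and over $m\in[m_0,b]$, $\Re\gl=1$. Since
$I^-_{j,i}(a)=I^+_{j,i}(b)=0$ and $I^+_{j,i}-I^-_{j,i}=[\gl^{i-1}]\Phi^j$, we
obtain from \eqref{dens} and \eqref{flat} that
$\E z^{N_n}=P_n(z)-R_n^-(z)-R_n^+(z)$, where
\begin{align}
P_n(z):=\sum_{j=1}^n\frac nj\,w^{n-j}\,[\gl^{n-j}]\Phi(m_0,\gl,\theta)^j.
\end{align}
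This is a polynomial in $z$ of degree at most $n$.

We evaluate it as in the proof of the Lagrange inversion formula. Let
$\psi(\gl):=\gl\Phi(m_0,\gl,\theta)$. Since
$\frac nj[\gl^n]\psi^j=[\gl^{n-1}]\psi^{j-1}\psi'$, we have
\begin{align}
P_n(z)=\frac1{2\pi\ii}\oint_{|\gl|=\eps}
\Bigl(\Phi^n-\frac{w^n}{\gl^n}\Bigr)\frac{\psi'(\gl)}{\psi(\gl)-w}\dd\gl.
\end{align}
Choose $\eps\le1$ such that for $\theta=0$, the simple zero at $0$ is the only
zero of $\psi$ in $|\gl|\le\eps$. For small $|\theta|$, the function $\psi-w$ is
then bounded away from $0$ on the circle and has exactly one zero inside it. By
\eqref{diag}, this zero is $\gl=\theta$, and $\Phi=\gL$ there. Thus
$|P_n(z)-\gL^n|\le C|w/\eps|^n$, and \eqref{AL} gives
$|P_n(z)-A_n(z)|\le C'|w/\eps|^n$ for $z$ near $1$. As $P_n-A_n$ has degree at
most $n$, it equals $C_nw^n$ with $|C_n|\le C'\eps^{-n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}]
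Since $W_2=1$ a.s., we may assume $n\ge3$. We may also assume $c<1/3$. Then
\eqref{U} holds, $[a,\alpha]\subseteq[0,c]$ and $[\beta,b]\subseteq[1,1+c]$. Let
$\|\cdot\|$ be the sum of the absolute values of the coefficients of a
polynomial in $z$. Since $f\le1$ and $X\ge0$, for $m\ge0$ and $i+j=n$,
\begin{align}
\|I^-_{j,i}(m)\|\le
\int_{x\in\bbR_+^j,\ \sum x_l<jm}\frac{(jm-\sum x_l)^{i-1}}{(i-1)!}\dd x
=\frac{(jm)^{n-1}}{(n-1)!}.
\end{align}
We use $(n-i)^{n-1}\le(n-1)^{n-1}e^{-(i-1)}$ and Stirling's lower bound for
$(n-1)!$, and get, for $n\ge3$,
\begin{align}
\|R_n^-\|\le\frac{c^n}{(n-1)!}\sum_{i=1}^{n-1}2^i(n-i)^{n-1}
\le\frac{2(ec)^n}{(e-2)\sqrt{2\pi(n-1)}}\le0.6\,(3c)^n.
\end{align}
The same bound holds for $R_n^+$, by the mirror image of this argument.

Next, compare the coefficients of $z^n$ in \eqref{exact}. Those of $\E z^{N_n}$
and $A_n$ vanish. The coefficient of $z^j$ in $I^\pm_{j,i}(m)$ comes from the
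event that $X_1,\dots,X_j<m$. It is therefore $0$ for $I^+_{j,i}$, while for
$I^-_{j,i}$ with $i+j=n$ its absolute value is at most
\begin{align}
\int_{[0,m]^j}\frac{(y_1+\dots+y_j)^{i-1}}{(i-1)!}\dd y
=m^{n-1}[t^{n-1}](e^t-1)^j.
\end{align}
Hence $|C_n|\le c^nq_{n-1}$, where $q_k:=[t^k](2-e^t)^{-1}$. From $q_0=1$ and
$q_k=\sum_{l=1}^kq_{k-l}/l!$ we get $q_k\le(\log2)^{-k}$ by induction. Thus
$\|C_nw^n\|\le(2c/\log2)^n\log2\le0.7\,(3c)^n$. Now \eqref{exact} gives
$2d_n\le1.9\,(3c)^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}, \textup{(ii)$\Rightarrow$(i)}]
We may take $r=1$. Then \eqref{U} holds and $\alpha<\E X<\beta$. It suffices to
show that $\E z^{N_n}-A_n(z)$ is exponentially small, uniformly on $|z|=1$,
since this bounds each of its $n+1$ coefficients.

Choose $\ell>0$ and $q<1$ such that $\E e^{\ell(X-\beta)}\le q$ and
$\E e^{\ell(\alpha-X)}\le q$. The inequality
\begin{align}\label{chern}
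|y|^{i-1}/(i-1)!\le\ell^{1-i}e^{\ell|y|}
\end{align}
gives $|I^\pm_{j,i}(m)|\le\ell^{1-i}q^j$ for the values of $m$ that occur in
$R_n^\pm$. Hence \eqref{exact} gives the bound $Cn^2q^n$ when
$|w|\le\delta:=\min(\ell q,q/B)$.

On the arc $|w|\ge\delta$, $A_n(z)$ is exponentially small by \eqref{lerch}. Let
$J\subset(a,b)$ be a compact interval with $\E X$ in its interior. For $m\in J$,
$t\in\bbR$ and $z\ne1$, the function $e^{\ii ty}\rho_m(y)$ does not have
constant argument, so $|\Phi(m,\ii t,\theta)|<1$. By compactness and the
Riemann--Lebesgue lemma, $|\Phi(m,\ii t,\theta)|\le q'<1$ uniformly on the arc.
Also $\int|\Phi|^2\dd t\le2\pi$, and thus $|\rho_m^{*n}(0)|\le(q')^{n-2}$. Since
$\P(\bX_n\notin J)$ is exponentially small, \eqref{dens} shows that so is
$\E z^{N_n}$.
\end{proof}

\subsection{Uniformity modulo 1 is necessary}
The idea of the next proof is to apply Laplace's method to \eqref{dens}. For a
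smooth density, the resulting constant factor agrees with \eqref{AL} only if
$f'=0$ at the maximum point, provided that this point is unique. The work lies
in proving uniqueness and in doing without smoothness.

\begin{lemma}\label{Lrigid}
Suppose that $X$ has a bounded density, that $\E e^{\eps|X|}<\infty$ for some
$\eps>0$, and that for some $\gamma>0$ we have $d_n\le e^{-\gamma n}$ for
infinitely many $n$. Then, after multiplication of $X$ by a positive constant,
\eqref{U} holds and $\alpha<\E X<\beta$.
\end{lemma}

\begin{proof}
We may assume $\E X=0$. Let $\sigma^2:=\E X^2$ and $K(\gl):=\log\E e^{\gl X}$.
All limits in $n$ are along the given subsequence. We fix a small $\eta>0$ and
consider real $\theta$ with $|\theta|<\theta_0$, where $\theta_0$ is decreased
when necessary.

\step{Step 1: Contact points.}
By \eqref{AL} and the assumption, $\E z^{N_n}/\gL^n\to1$. The event
$|\bX_n|>\eta$ has exponentially small probability, so it contributes
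$o(\gL^n)$ to $\E z^{N_n}$. Hence \eqref{dens}, \eqref{tilt} and \eqref{llt} give
\begin{align}\label{lap}
\sqrt{\frac n{2\pi}}\int_{-\eta}^\eta
\Bigl(\frac{G(m,\theta)}{\gL(\theta)}\Bigr)^n\frac{\mathrm dm}{s(m,\theta)}\to1.
\end{align}
Taking $n$th roots, we see that $\max_{|m|\le\eta}G(m,\theta)=\gL(\theta)$. We
call a maximizing $m$ a \emph{contact point} for $\theta$. Since $G(m,0)<1$ for
$m\ne0$, the contact points and their values $\hl$ tend to $0$ as $\theta\to0$.
In particular, they lie in $(-\eta,\eta)$.

If $m$ is a contact point for $\theta$, then $\gL-G(m,\cdot)$ has a minimum at
$\theta$. Thus $z\gf_-=G_\theta=\gL'=(z-\gL)/\theta$ by \eqref{dG}. As
$\gf_-+\gf_+=G-w\gf_-$, it follows that
\begin{align}\label{tau}
e^{K(\hl)-\hl m}=\gf_-+\gf_+=\gL^2/z=:\tau(\theta).
\end{align}
Here $\tau(\theta)=\E e^{\theta(U_1-U_2)}$, so $\tau>1$ for $\theta\ne0$, and
$\log\tau=\theta^2/12+O(\theta^4)$.

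\step{Step 2: The weight of a contact point.}
Let $m$ be a contact point for $\theta\ne0$, and put $r:=\hl/\theta$. Then
$\hl G=rw$ at $m$, so \eqref{dG} gives
\begin{align}\label{first}
G(m+h,\theta)-\gL=w\bigl(F(m+h)-F(m)-rh\bigr)+o(h).
\end{align}
Suppose that, as $h\to0$ from one side,
\begin{align}\label{second}
F(m+h)=F(m)+rh+\tfrac12\kappa h^2+o(h^2).
\end{align}
Then $G(m+h,\theta)=\gL+o(h)$, and so $\hl G$ takes the value
$rw+\gL h/s^2+o(h)$ at $m+h$. Integrating \eqref{dG} once more, we obtain
\begin{align}
\frac{G(m+h,\theta)}{\gL}=1-(1-\theta s^2\kappa)\frac{h^2}{2s^2}+o(h^2).
\end{align}
Thus $1-\theta s^2\kappa\ge0$. By Laplace's method, the contribution to
\eqref{lap} from a short interval on this side of $m$ tends to $\omega/2$, where
\begin{align}\label{omega}
\omega:=(1-\theta s^2\kappa)^{-1/2}\in(0,\infty].
\end{align}
If \eqref{second} holds on both sides, we call $\omega$ the \emph{weight} of
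$m$. A closed set without contact points contributes $o(1)$ to \eqref{lap}.

\step{Step 3: No $m$ is a contact point for all $\theta$ in an open interval.}
Otherwise $G(m,\theta)=\gL(\theta)$ for all $|\theta|<\theta_0$ by analyticity,
and so $m=0$. Put $r(\theta):=\hl(0,\theta)/\theta$. The left-hand side of
\eqref{first} is $\le0$. Hence, whenever $\theta'<0<\theta$,
\begin{align}
r(\theta')h+o(h)\le F(h)-F(0)\le r(\theta)h+o(h).
\end{align}
Using both signs of $h$, we see that $r(\theta)$ is a constant $r\ge0$. Then
\eqref{tau} shows that $rX$ is distributed as $U_1-U_2$, so
$f(x)=r(1-r|x|)_+$. Now \eqref{second} holds at $0$ with $\kappa=\pm r^2$ on the
two sides. With $x:=\theta s^2r^2\ne0$, these contribute in the limit
$\frac12\bigl((1-x)^{-1/2}+(1+x)^{-1/2}\bigr)>1$ to \eqref{lap}, a
contradiction.

\step{Step 4: There are at most two contact points.}
From now on $\theta>0$. Define
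\begin{align}
M(\theta,r):=\frac{K(r\theta)-\log\tau(\theta)}{r\theta},\qquad
u(m,\gl):=\E\bigl[(m-X)_+e^{\gl(X-m)}\bigr].
\end{align}
Since $\Phi=e^{K(\gl)-\gl m}+w\gf_-$, we have, with $M=M(\theta,r)$,
\begin{align}\label{Gamma}
\Gamma(\theta,r):=\frac{\Phi_\gl(M,r\theta,\theta)}{\theta}
=\tau\,\frac{K'(r\theta)-M}{\theta}-\gL\,u(M,r\theta).
\end{align}
By \eqref{tau}, a contact point $m$ has $r=\hl/\theta\neq0$ and
$m=M(\theta,r)$, and therefore $\Gamma(\theta,r)=0$. This equation reads
\begin{align}\label{apriori}
\tau\,\frac{\hl K'(\hl)-K(\hl)+\log\tau}{\hl\theta}=\gL\,u(m,\hl).
\end{align}
The numerator is positive, so $r>0$. Let $\chi(r):=\sigma^2r/2+1/(12r)$. As
$\theta\to0$, the left-hand side of \eqref{apriori} is $(1+o(1))\chi(r)$, and the
right-hand side tends to $u(0,0)>0$. Choose $0<r_1<r_2$ such that
$\chi(r)>2u(0,0)$ for all positive $r\notin(r_1,r_2)$. For small $\theta_0$,
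every contact point then has $r\in(r_1,r_2)$.

Consider $\Gamma$ on $[0,\theta_0]\times[r_1,r_2]$. There $M$ is analytic and
vanishes for $\theta=0$. The first term on the right of \eqref{Gamma} is also
analytic, and equals $\chi(r)$ for $\theta=0$. The derivatives
$u_m=\gf_--\gl u$ and $u_\gl$ are Lipschitz, because $f$ is bounded. Hence
$\Gamma$ has Lipschitz first derivatives, and the $r$-derivative of the last
term in \eqref{Gamma} has Lipschitz constant $O(\theta)$ in $r$. Since
$\chi''>0$, for small $\theta_0$ we have $\Gamma(\theta,r_1)>0$,
$\Gamma(\theta,r_2)>0$ and
\begin{align}\label{convex}
\Gamma_r(\theta,\tilde r)-\Gamma_r(\theta,r)\ge c_1(\tilde r-r),
\qquad r_1\le r\le\tilde r\le r_2.
\end{align}

Thus $\Gamma(\theta,\cdot)$ has at most two zeros, and it has at least one
because contact points exist. Call them $r_-(\theta)\le r_+(\theta)$. Every
contact point is one of $m_\pm(\theta):=M(\theta,r_\pm(\theta))$. Let $\Omega$ be
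the set of $\theta\in(0,\theta_0)$ with $r_-<r_+$. There the zeros are simple,
so $\Omega$ is open and $r_\pm$ are $C^1$ on it. Also $m_-\ne m_+$ on $\Omega$,
since $\hl(m_\pm,\theta)=r_\pm\theta$.

\step{Step 5: Weights along a curve.}
Let $r(\theta)$ be a locally Lipschitz zero of $\Gamma$ on an open interval, and
suppose that $m(\theta):=M(\theta,r(\theta))$ is a contact point for every
$\theta$ there. By Step 3, $m(\theta)$ is not constant on any subinterval. We
differentiate $G(m(\theta),\theta)=\gL(\theta)$, using \eqref{dG},
$G_\theta=\gL'$ and $\hl G=rw$, and find
\begin{align}\label{dF}
\mathrm dF(m(\theta))=r(\theta)\dd m(\theta).
\end{align}
Let $\theta$ be a point where $r'$ exists and $m'\ne0$, and put
$h:=m(\theta+t)-m(\theta)=m't+o(t)$. By \eqref{dF} and an integration by parts,
\begin{align}
F(m+h)-F(m)-rh&=\int_0^t\bigl(r'x+o(x)\bigr)\dd m(\theta+x)\notag\\
&=\tfrac12r'm't^2+o(t^2).
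\end{align}
All small $h$ occur in this way, so \eqref{second} holds on both sides with
$\kappa=r'/m'$.

At a contact point, $\Phi_{\gl m}=-\gL$, $\Phi_{\gl\gl}=\gL s^2$ and
$\Phi_{\gl\theta}=-zu$. Differentiating $\Phi_\gl(m,r\theta,\theta)=0$ along the
curve therefore gives
\begin{align}
m'=\theta s^2r'+D,\qquad D:=rs^2-zu/\gL.
\end{align}
Furthermore, $M_r=(K'(r\theta)-M)/r=wu/(\tau r)$ when $\Gamma=0$. Hence
$\Gamma_r=\gL s^2-\gL M_r/\theta=\gL s^2-zu/r$, by \eqref{tau}. We conclude that
\begin{align}\label{weight}
D=\frac{r\Gamma_r}{\gL},\qquad \omega^{-2}=\frac D{m'},\qquad
\theta s^2r'=(\omega^2-1)D\quad\text{if }D\ne0.
\end{align}

\step{Step 6: For some $\theta\in\Omega$, only one of $m_\pm(\theta)$ is a
contact point.}
Suppose first that $\Omega$ is empty. Then $r:=r_-=r_+$ is a double zero, so
$\Gamma_r(\theta,r(\theta))=0$. As $\Gamma_r$ is Lipschitz, \eqref{convex} shows
that $r$ is Lipschitz, and Step 5 applies. The Lipschitz function $m(\theta)$ is
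not constant, so at some point $r'$ exists and $m'\ne0$. There $D=0$ and
$\omega=\infty$ by \eqref{weight}, which contradicts \eqref{lap}.

Thus $\Omega$ has a component $(\theta_1,\theta_2)$. Suppose that both $m_\pm$
are contact points on all of it, and put $\Delta:=r_+-r_->0$. On a dense open
subset, both $m_\pm'$ are non-zero. There $\omega_-+\omega_+=1$ by \eqref{lap},
and so $\omega_-^2+\omega_+^2\le1$. Next, \eqref{convex} implies
$\pm\Gamma_r(\theta,r_\pm)\ge c_1\Delta/2$, and thus
$\pm D_\pm/s_\pm^2\ge c_2\Delta$. By \eqref{weight},
\begin{align}
\theta\Delta'=-(1-\omega_+^2)\frac{D_+}{s_+^2}+(1-\omega_-^2)\frac{D_-}{s_-^2}
\le-c_2\Delta.
\end{align}
By continuity, $\theta\Delta'\le-c_2\Delta$ on the whole component, so the
positive function $\theta^{c_2}\Delta(\theta)$ is non-increasing there. But it
tends to $0$ as $\theta\downarrow\theta_1$. This is clear if $\theta_1=0$, and
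otherwise $r_\pm$ both tend to the only zero of $\Gamma(\theta_1,\cdot)$. This
contradiction proves the claim.

\step{Step 7: Proof of \eqref{U}.}
By Step 6 and continuity, there is an open interval $J\subseteq\Omega$ on which
one of the two curves, call it $m(\theta)$, gives the only contact point. Its
weight is $1$ on the dense set where $m'\ne0$. By \eqref{weight}, $r(\theta)$ is
a constant $r>0$ on $J$. By \eqref{dF}, $f=r$ a.e.\ on the non-degenerate
interval $m(J)$.

Fix $\theta\in J$. By \eqref{dm}, $H(x):=\Phi(x,r\theta,\theta)$ satisfies
$H'=r\theta(\gL-H)$ on $m(J)$. Also $H(m(\theta))=\gL$, so $H=\gL$ on $m(J)$. In
other words, for $x\in m(J)$,
\begin{align}
\E\exp\bigl(\theta(r(X-x)+\indic{X<x})\bigr)=\E e^{\theta U}.
\end{align}
This holds for $\theta\in J$, and by analyticity also for $\theta$ near $0$.
Hence $r(X-x)+\indic{X<x}$ is uniform on $[0,1]$. It follows that $rX$ is
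uniform modulo $1$, and that $|rX-rx|\le1$ a.s. The latter holds for more than
one $x$, so $rX$ satisfies \eqref{U}.

\step{Step 8: The mean.}
Replace $X$ by $rX$. If $b-a=1$, then $\alpha=a$ and $\beta=b$, and we are done.
Otherwise, we differentiate \eqref{exact} at $z=1$ and use \eqref{flat}:
\begin{align}\label{mean}
\frac{\E N_n}n-\frac12
&=\int_a^\alpha f(m+1)\P(\bX_{n-1}<m)\dd m\notag\\
&\qquad-\int_\beta^bf(m-1)\P(\bX_{n-1}>m)\dd m.
\end{align}
The left-hand side is at most $d_n$ in absolute value. Suppose that
$\E X\ge\beta$. Then the first integral is exponentially small. The second is at
least $\P(X<a+\delta)\P(\bX_{n-1}>\beta+\delta)$ for every small $\delta>0$, and
is thus $e^{-o(n)}$ by the lower bound in Cram\'er's theorem. This contradicts
\eqref{mean}. The case $\E X\le\alpha$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T4}, \textup{(i)$\Rightarrow$(ii)}]
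By (i) and \eqref{basic}, $\P(W_n=1)\le Ce^{-\gamma n}$. Choose $L>0$ with
$\P(|X|\le L)\ge e^{-\gamma/2}$. If $|X_i|\le L$ for $i<n$ and $X_n>2nL$, then
$W_n=1$. Hence $\P(X>2nL)\le Ce^{-\gamma n/2}$ for all $n\ge2$, and the same
holds for $-X$. Thus Lemma~\ref{Lrigid} applies. Its conclusion is (ii), because
$\alpha<\E X<\beta$ means that $\|X-\E X\|_\infty<1$.
\end{proof}

\subsection{The exact characterization}
We first remove the regularity assumptions, and then find the size of the error
terms in \eqref{exact}.

\begin{lemma}\label{Lbdd}
If $W_n$ is Eulerian for infinitely many $n$, then $X$ is bounded and has a
bounded density.
\end{lemma}

\begin{proof}
There are no atoms, since an atom would give $\P(W_n=0)>0$. Fix $y<b$ and
$\ell>0$, and put $h:=\ell/(n-1)$. Let $x\le y-\ell$. If
$X_1,\dots,X_{n-1}\in[x-h,x]$ and $X_n>y$, then $\bX_n>x$ and $W_n=1$. Hence, for
infinitely many $n$,
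\begin{align}
\P(x-h\le X\le x)\le\bigl((n-1)!\,\P(X>y)\bigr)^{-1/(n-1)}=(e+o(1))\frac h\ell,
\end{align}
uniformly in $x\le y-\ell$. We cover a bounded interval
$J\subset(-\infty,y-\ell]$ by such intervals, let $n\to\infty$, and find
$\P(X\in J)\le e|J|/\ell$.

If $b=\infty$, we may let $\ell\to\infty$, and then every $J$ has probability
$0$. Thus $b<\infty$, and by reflection $a>-\infty$. The choice $\ell=(b-a)/4$,
$y=b-\ell$ gives a bounded density on the left half of $[a,b]$, and reflection
gives the same on the right half.
\end{proof}

\begin{lemma}\label{Lsize}
Assume \eqref{U}, and that $a<\alpha<\E X<\beta<b$. For all sufficiently small
real $\theta\ne0$, as $n\to\infty$,
\begin{align}\label{size}
|R_n^-(z)|^{1/n}\to G(\alpha,\theta),\qquad |R_n^+(z)|^{1/n}\to G(\beta,\theta).
\end{align}
\end{lemma}

\begin{proof}
We treat $R_n^+$; the argument for $R_n^-$ is its mirror image. Fix
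$\beta'\in(\beta,b)$. For $m\in[\beta,\beta']$ and small $|\theta|$, the
quantities $\hl$, $G$ and $s$ lie between positive constants, because $m>\E X$.
By \eqref{dG}, $G_m=wf-\hl G<0$ a.e., so $G$ is strictly decreasing in $m$ there.
By \eqref{tilt},
\begin{align}
I^+_{j,i}(m)=G^j\int_0^\infty\frac{y^{i-1}}{(i-1)!}\,e^{-\hl y}p_j(y)\dd y.
\end{align}
Since $p_1$ is bounded, \eqref{llt} gives
$0\le I^+_{j,i}\le CG^j\hl^{-i}j^{-1/2}$ for all $i,j\ge1$. It also gives
$I^+_{n-1,1}\ge c_3G^nn^{-1/2}$ for large $n$. These constants do not depend on
$m$ or $\theta$. Using $(n-i)(i+1)\ge n$, we obtain for small $|\theta|$
\begin{align}
\sum_{i=2}^{n-1}|w|^{i-1}I^+_{n-i,i}
\le\frac{CG^n}{\sqrt n}\sum_{i\ge2}\frac{\sqrt{i+1}\,|w|^{i-1}}{(\hl G)^i}
\le\frac{c_3G^n}{2\sqrt n}.
\end{align}
Hence the term $i=1$ dominates the sum in \eqref{R+}. The contribution of
$[\beta,\beta']$ to $R_n^+/w$ thus lies between two positive multiples of
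\begin{align}
\sqrt n\int_\beta^{\beta'}f(m-1)\,G(m,\theta)^n\dd m.
\end{align}
The $n$th root of this tends to $G(\beta,\theta)$, since $G$ is continuous and
decreasing in $m$, and $\beta-1=a$ belongs to the support of $X$.

For $m\ge\beta'$, use \eqref{chern} with $\ell:=\hl(\beta',0)$. It gives
$|I^+_{j,i}(m)|\le\ell^{1-i}q^j$, where $q:=e^{|\theta|}G(\beta',0)$. For small
$|\theta|$ we have $|w|\le\ell q$ and $q<G(\beta,\theta)$. The contribution of
$[\beta',b]$ is then $O(n^2q^n)$, which is negligible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
The implication (i)$\Rightarrow$(ii) is \cite[Theorem 1.1]{JS}, or
Theorem~\ref{T3} with $c=0$, and (ii)$\Rightarrow$(iii) is trivial.

Assume (iii). By Lemmas~\ref{Lbdd} and~\ref{Lrigid}, we may rescale $X$ so that
\eqref{U} holds and $\alpha<\E X<\beta$. If $b-a=1$, then $X$ is uniform on
$[a,b]$. Suppose instead that $b-a>1$, so that Lemma~\ref{Lsize} applies. By
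\eqref{exact}, for infinitely many $n$,
\begin{align}
|R_n^-(z)+R_n^+(z)|\le(B|w|)^n.
\end{align}
For small $\theta\ne0$, the number $B|w|$ is less than both limits in
\eqref{size}, so these limits must be equal. Thus
$G(\alpha,\theta)=G(\beta,\theta)$ for all $\theta$ near $0$. Lemma~\ref{LA} in
the appendix now gives $\alpha=\beta$, a contradiction.
\end{proof}

\subsection{Finitely many sample sizes}

\begin{proof}[Proof of Theorem~\ref{T2}]
Since $W_2=1$ a.s.\ for every density, only $3\le n\le N$ matters, and we may
assume $N\ge3$. Let $V_n$ be the space of real polynomials
$\sum_{k=1}^{n-1}v_kz^k$ with $\sum_kv_k=0$; it has dimension $n-2$. For a small
polynomial $h$ with $\int_0^1h=0$, give $X$ the density $1+h$ on $[0,1]$, and let
\begin{align}
T(h):=\bigl(\E z^{N_n}-A_n(z)\bigr)_{n=3}^N\in V:=V_3\oplus\dots\oplus V_N.
\end{align}
This is a polynomial map with $T(0)=0$. Its derivative at $0$ is
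$h\mapsto\bigl(n\int_0^1g_nh\bigr)_{n=3}^N$, where
$g_n(x):=\E[z^{N_n}\mid X_n=x]$ is computed for uniform variables. It suffices
to show that this derivative is onto $V$. Indeed, we then restrict $T$ to a
space of polynomials of finite dimension larger than $\dim V$ on which the
derivative is still onto, and the implicit function theorem gives arbitrarily
small $h\ne0$ with $T(h)=0$.

As in \eqref{dens}, for $0<x<1$,
\begin{align}
g_n(x)=n\int_0^1\bigl(1+w\indic{m>x}\bigr)\rho_m^{*(n-1)}(m-x)\dd m,
\end{align}
where now $\rho_m(y)=\indic{y<1-m}+w\indic{y<0}-z\indic{y<-m}$. The convolution
of $n-1$ functions $\indic{y<t_l}$ is $(\sum_lt_l-y)_+^{n-2}/(n-2)!$. Expanding
and integrating over $m$, we get
\begin{align}
g_n(x)=n\sum_{p+q\le n-1}
\frac{(-z)^qw^{n-1-p-q}\bigl((p+x)^{n-1}+w(p-(p+q)x)_+^{n-1}\bigr)}
{p!\,q!\,(n-1-p-q)!\,(p+q+1)}.
\end{align}
Thus $g_n$ is piecewise polynomial in $x$ and of class $C^{n-2}$. For
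$2\le k\le n-1$, the jump of its $(n-1)$th derivative at $x=1/k$ comes from the
terms with $p\ge1$ and $q=(k-1)p$. This jump is a polynomial in $z$ whose lowest
non-zero term has degree $k-1$. Since $g_n(x)-z\in V_n$ for every $x$, these
$n-2$ jumps lie in $V_n$, and hence form a basis of $V_n$.

If the derivative of $T$ is not onto, there are linear functionals $L_n$ on
$V_n$, not all zero, such that $\sum_nL_n(g_n(x)-z)$ is orthogonal to every
polynomial with integral $0$. This function is then constant. Take the least $n$
with $L_n\ne0$. The later terms are of class $C^{n-1}$, so $L_n$ vanishes on the
$n-2$ jumps above. Hence $L_n=0$, a contradiction.
\end{proof}

\section{Application in voting theory}\label{Svoting}

In the model of approval voting in \cite[Section 4]{JS}, a voter in a large
electorate who knows nothing about the other voters does best by approving the
candidates whose utility to her is above her average. If her utilities for the
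$n$ candidates are i.i.d.\ copies of $X$, her ballot therefore contains $W_n$
names. Suppose that the distribution of $X$ does not depend on $n$. By
Theorem~\ref{T1}, the ballot length is Eulerian for infinitely many numbers of
candidates only if the utilities are uniform. By Theorem~\ref{T2}, the
distributions of ballot lengths in elections with boundedly many candidates
cannot establish that they are.

As an approximation, on the other hand, the Eulerian distribution holds for many
other utilities.

\begin{example}
Suppose that the voter misjudges each uniform utility by an independent error,
so that she acts on $X=U+Y$. Then $X$ is uniform modulo $1$, whatever the
distribution of $Y$. If $|Y|\le\delta$, then Theorem~\ref{T3}, applied to
$X+\delta$, gives $d_n\le(6\delta)^n$. For ten candidates and errors of at most
$0.05$, the distance is less than $6\cdot10^{-6}$. By Theorem~\ref{T4}, the
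decay remains exponential as long as $\|Y-\E Y\|_\infty<1/2$.
\end{example}

\begin{example}
Let $X=U_1+cU_2$ with $0<c\le1$. For $c<1$ the density is a trapezoid. Then
$d_n$ decays exponentially by Theorem~\ref{T4}, but by Theorem~\ref{T1} it
vanishes for only finitely many $n$. For $c=1$ the density is a triangle, and
the decay is not exponential. Indeed, $r\|X-\E X\|_\infty<1$ requires $r<1$, and
then the density of $rX$ exceeds $1$ near its peak, so $rX$ is not uniform
modulo $1$.
\end{example}

\appendix
\section{A uniqueness property of Laplace transforms}\label{App}

This appendix supplies the last step in the proof of Theorem~\ref{T1}.
Uniformity modulo $1$ plays no role in it. We use a standard fact about analytic
sets, see \cite[\S\S3--5]{Chirka}. Let $D_1,D_2\subseteq\bbC$ be domains, and let
$\Sigma\subset D_1\times D_2$ be an analytic set of pure dimension one whose
projection to $D_1$ is proper. Then this projection is a finite covering of
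$D_1$, branched over a discrete set; if it has one sheet, then $\Sigma$ is the
graph of a holomorphic function on $D_1$.

\begin{lemma}\label{LA}
Let $X$ be bounded and have a bounded density, define $G$ by \eqref{G}, and let
$m_1,m_2\in(a,b)$. If $G(m_1,\theta)=G(m_2,\theta)$ for all $\theta$ in an open
interval, then $m_1=m_2$.
\end{lemma}

\begin{proof}
For $k=1,2$, consider the entire map
$\Psi_k(\gl):=\bigl(\gf_-(m_k,\gl),\gf_+(m_k,\gl)\bigr)$, see \eqref{phi}. The
function $\theta\mapsto\hl(m_k,\theta)$ is the inverse of
$\gl\mapsto\log(-\partial_\gl\gf_+/\partial_\gl\gf_-)$, which is an analytic
bijection of $\bbR$ with positive derivative. By analyticity,
$G(m_1,\cdot)=G(m_2,\cdot)$ on all of $\bbR$. By \eqref{dG},
$\Psi_k(\hl)=(G_\theta/z,\,G-G_\theta)$. Hence there is an increasing analytic
bijection $h$ of $\bbR$ such that
\begin{align}\label{reparam}
\Psi_1(\gl)=\Psi_2(h(\gl)),\qquad\gl\in\bbR.
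\end{align}
We show that $h$ is affine, using two properties of $\Psi_k$.

First, let $D_k$ be the set of $\gl\in\bbC$ where neither coordinate of $\Psi_k$
vanishes. It contains $\bbR$, and its complement is discrete. By the
Riemann--Lebesgue lemma, as $|\gl|\to\infty$ we have $\gf_-\to0$ in
$\Re\gl\ge0$ and $\gf_+\to0$ in $\Re\gl\le0$. Therefore
$\Psi_k:D_k\to(\bbC\setminus\{0\})^2$ is proper.

Second, if $\Psi_k(\zeta)=\Psi_k(\gl)$ with $\gl\in\bbR$ and $\zeta\in\bbC$,
then $\zeta=\gl$. Indeed, $\gf_\pm(m_k,\gl)\le\gf_\pm(m_k,\Re\zeta)$, with strict
inequality unless $\zeta$ is real, while on $\bbR$ the function $\gf_-$ is
strictly decreasing and $\gf_+$ is strictly increasing.

By the first property, the analytic set
$\{(\gl,\zeta)\in D_1\times D_2:\Psi_1(\gl)=\Psi_2(\zeta)\}$ has proper
projections to both factors, with finite fibres. By \eqref{reparam}, it contains
the graph of a local holomorphic extension of $h$. Let $\Sigma$ be the
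one-dimensional irreducible component containing this graph. Both projections of
$\Sigma$ are finite branched coverings. By \eqref{reparam} and the second
property, their fibres over real points are singletons, so both have one sheet.
Thus $h$ extends to an injective holomorphic function on $D_1$.

An injective holomorphic function has no essential isolated singularity, by the
Casorati--Weierstrass and open mapping theorems. So $h$ extends to a meromorphic
function on $\bbC$, which is still injective, and then in the same way to the
Riemann sphere. Hence $h$ is a M\"obius map. It maps $\bbR$ increasingly onto
$\bbR$, so $h(\gl)=t\gl+t'$ with $t>0$.

Finally, $\gl^{-1}\log\gf_+(m,\gl)\to b-m$ as $\gl\to+\infty$, and
$\gl^{-1}\log\gf_-(m,\gl)\to a-m$ as $\gl\to-\infty$. Thus \eqref{reparam} gives
$b-m_1=t(b-m_2)$ and $m_1-a=t(m_2-a)$. Adding these, we find $t=1$, and then
$m_1=m_2$.
\end{proof}

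\end{document}
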